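# PUSHING AN RIP-TYPE PHASE TRANSITION TO THE DONOHO–TANNER CONSTANT AT HIGH UNDERSAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We prove that $\ell^1$-minimization recovers every $k$-sparse signal if, for some integer $tk>k$, each submatrix of $tk$ columns has condition number below $\sqrt t+\sqrt{t-1}$. This hypothesis follows from each asymmetric restricted isometry (ARIP) condition of Blanchard and Thompson, and from the sharp RIP condition of Cai and Zhang. For real Gaussian $n\times N$ matrices in proportional growth, we obtain an explicit phase transition curve. With $t=e$ and $n/N\to0$, it requires $(2e+o(1))k\log(N/n)$ measurements, matching the polytope analysis of Donoho and Tanner to first order.

In the same limit we prove two converses, both for conditions that hold with a fixed margin. ARIP constants of support size $O(k)$ cannot reach the constant $2e$. For $t\ge3/2$, no test that inspects at most $tk$ columns at a time has a better constant than the best condition number test of support size at most $tk$.

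## 1. INTRODUCTION

The restricted isometry property (RIP) of Candès and Tao [6] certifies sparse recovery through the singular values of small submatrices. For Gaussian matrices, its known guarantees are far weaker than those obtained by counting faces of polytopes [2, 11, 12]. Blanchard and Thompson [3] set out to narrow this gap by combining asymmetric RIP constants with a free choice of support sizes.

In this article we close the gap, to first order, in the limit of high undersampling. An RIP condition compares the largest singular value on one support with the smallest singular value on a possibly different support. We show that the two need only be compared on the same support. We then show that the resulting gain is out of reach of ARIP constants of support size $O(k)$.

### 1.1 Sparse Recovery and Restricted Condition Numbers

Let $A$ be an $n\times N$ matrix, let $x$ have at most $k$ nonzero entries, and let $y=Ax$. The decoder is
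$$\min_z\|z\|_1\quad\text{subject to}\quad Az=y. \tag{1}$$
We write $\mathrm{StrongEquiv}(A,\ell^1)$ when every $k$-sparse $x$ is the unique solution of (1). We denote by $A_T$ the submatrix with columns indexed by $T$. Unmarked matrix norms are operator norms, and logarithms are natural.

**Definition 1.1** (RIP [6] and ARIP [2]). *The constants $L(s)$ and $U(s)$ of support size $s$ are the least nonnegative numbers for which*
$$(1-L(s))\|x\|_2^2\le\|Ax\|_2^2\le(1+U(s))\|x\|_2^2$$
*holds for all $s$-sparse $x$. The symmetric constant is $R(s)=\max\{L(s),U(s)\}$. A subscript indicates the matrix when necessary.*

**Definition 1.2** (Restricted Condition Number). *Let*
$$K(s):=\max_{1\le|T|\le s}\left(\frac{\lambda_{\max}(A_T^*A_T)}{\lambda_{\min}(A_T^*A_T)}\right)^{1/2},$$
*with $K(s)=\infty$ if one of these Gram matrices is singular.*

Optimizing the numerator and denominator separately gives
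$$K(s)^2\le\frac{1+U(s)}{1-L(s)}. \tag{2}$$

### 1.2 Earlier RIP Conditions for $\ell^1$-minimization

Foucart and Lai [14] gave a sufficient condition in terms of the right side of (2). Building on Cai, Wang and Xu [4], Blanchard and Thompson [3, Thm. 2.2] proved $\mathrm{StrongEquiv}(A,\ell^1)$ under
$$L((1+\alpha)k)+\frac{L((1+\alpha+\beta)k)+U((1+\alpha+\beta)k)}{2\sqrt\beta}<1, \tag{3}$$
where $\alpha k$ and $\beta k$ are positive integers and $2\alpha\le\beta\le4\alpha$.

Cai and Zhang [5] later proved that, for $t>1$, it suffices to have
$$R(tk)<\sqrt{(t-1)/t}. \tag{4}$$
They also showed that for $t\ge4/3$ this bound cannot be raised uniformly in $k$. Zhang and Li [23] found the sharp bound for $t<4/3$, and Ranjan and Vidyasagar [19] derived a robust null space property from (4). All of these conditions take extreme singular values over independently chosen supports.

### 1.3 Phase Transitions

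The *real Gaussian ensemble* has independent $N(0,1/n)$ entries. The *complex Gaussian ensemble* has independent circular complex Gaussian entries of variance $1/n$.

**Definition 1.3** (Proportional Growth). *Problem sizes grow proportionally with parameters $(\delta,\rho)\in(0,1)^2$ if $n/N\to\delta$ and $k/n\to\rho$ as $n\to\infty$. A function $\rho_S(\delta)$ bounds a region of strong equivalence if $\mathrm{Prob}(\mathrm{StrongEquiv}(A,\ell^1))\to1$ whenever $\rho<\rho_S(\delta)$.*

Bounds on Gaussian ARIP constants [1, 2] convert conditions such as (3) and (4) into such curves. For fixed sparsity, see also [10]. Our benchmark is the curve $\rho_S^{dt}$ obtained by counting faces [11].

**Theorem 1.4** (Donoho, Tanner [12, Thm. 1.5]). *For the real Gaussian ensemble, $\rho_S^{dt}$ bounds a region of strong equivalence, and*
$$\rho_S^{dt}(\delta)\sim\frac1{2e\log(1/\delta)}\qquad(\delta\to0).$$

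Stojnic [20] obtained improvements at fixed $\delta$ by Gaussian comparison. Both methods work with the distribution of the whole null space. Here we ask how much can be certified from $O(k)$ columns at a time.

## 2. A CONDITION NUMBER CRITERION FOR STRONG $\ell^1/\ell^0$ EQUIVALENCE

In this section matrices and signals may be real or complex.

**Definition 2.1** (RC Function). *For an integer $s>k$, put*
$$\mu_s^{rc}:=\frac12\left(K(s)-\frac1{K(s)}\right)\sqrt{\frac{k}{s-k}}.$$

With $s=tk$, the inequality $\mu_s^{rc}<1$ is equivalent to $K(s)<\sqrt t+\sqrt{t-1}$.

**Theorem 2.2.** *Let $s>k$ and suppose $K(s)<\infty$. Then every vector $h$ and every set $S$ with $|S|\le k$ satisfy*
$$\|h_S\|_2\le\frac{\mu_s^{rc}}{\sqrt k}\|h_{S^c}\|_1+\frac{\|Ah\|_2}{\sqrt{1-L(s)}}. \tag{5}$$
*In particular, $\mu_s^{rc}<1$ implies $\mathrm{StrongEquiv}(A,\ell^1)$.*

When $\mu_s^{rc}<1$, inequality (5) is the $\ell^2$-robust null space property. It therefore also gives the usual error bounds for noisy measurements and compressible signals [15, Thm. 4.22].

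The proof uses the decomposition of Cai and Zhang [5], found also by Xu and Xu [22].

**Lemma 2.3** (Sparse Decomposition [5, 22]). *Let $m$ be a positive integer and $a>0$. Suppose $\|v\|_\infty\le a$ and $\|v\|_1\le ma$. Then $v$ is a convex combination of $m$-sparse vectors $z$ with $\operatorname{supp}z\subset\operatorname{supp}v$ and $\|z\|_\infty\le a$.*

The complex case follows by applying the real statement to $(|v_i|)$ and restoring the phases.

Cai and Zhang sum over this decomposition and then apply global RIP bounds. We instead estimate each cross term by a form of the Kantorovich–Wielandt inequality, which sees only the condition number of one support. Normalizing a cross term by $\|Ax\|_2^2$ also occurs in the restricted regression condition of van de Geer and Bühlmann [21].

**Lemma 2.4.** *Suppose $K(s)<\infty$ and put $\omega=(K(s)-1/K(s))/2$. If $x\ne0$ and $z$ have disjoint supports of total size at most $s$, then*
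$$|\langle Ax,Az\rangle|\le\omega\,\|Ax\|_2^2\,\frac{\|z\|_2}{\|x\|_2}.$$

*Proof.* Assume $\|x\|_2=1$. Let $G$ be the Gram matrix on the union of the supports, let $p\le q$ be its extreme eigenvalues, and put $a=\langle Gx,x\rangle$. Since $(qI-G)(G-pI)\succeq0$,
$$\|Gx\|_2^2\le(p+q)a-pq\le\frac{(p+q)^2}{4pq}a^2.$$
Hence
$$\|Gx-ax\|_2^2=\|Gx\|_2^2-a^2\le\frac{(q-p)^2}{4pq}a^2\le\omega^2a^2.$$
As $x\perp z$, we have $\langle Ax,Az\rangle=\langle Gx-ax,z\rangle$. The Cauchy–Schwarz inequality completes the proof. $\square$

*Proof of Theorem 2.2.* Put $m=s-k$ and $a=\|h_{S^c}\|_1/m$. If $a=0$ or $h_S=0$, then (5) is immediate. Otherwise let
$$J=\{i\notin S:|h_i|>a\},\qquad x=h_{S\cup J},\qquad v=h-x.$$
Then $|J|<m$, $\|v\|_\infty\le a$ and $\|v\|_1\le(m-|J|)a$.

By Lem. 2.3, $v$ is a convex combination of $(m-|J|)$-sparse vectors $z$, supported outside $S\cup J$, with $\|z\|_2\le a\sqrt m$. Lemma 2.4 applies to each pair $x,z$. Therefore
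$$\|Ax\|_2^2=\langle Ax,Ah\rangle-\langle Ax,Av\rangle\le\|Ax\|_2\|Ah\|_2+\omega\|Ax\|_2^2\frac{a\sqrt m}{\|x\|_2}.$$
Multiply by $\|x\|_2/\|Ax\|_2^2$. Since $\|h_S\|_2\le\|x\|_2$ and $\|Ax\|_2^2\ge(1-L(s))\|x\|_2^2>0$, we obtain (5).

Now suppose $\mu_s^{rc}<1$. A nonzero null vector $h$ has $h_{S^c}\ne0$, so (5) gives $\|h_S\|_1<\|h_{S^c}\|_1$. For any $x_0$ supported on $S$,
$$\|x_0+h\|_1\ge\|x_0\|_1-\|h_S\|_1+\|h_{S^c}\|_1>\|x_0\|_1.\qquad\square$$

Theorem 2.2 contains the results of [3] and [5] quoted above.

**Proposition 2.5.** *If $tk$ is an integer, (4) implies $\mu_{tk}^{rc}<1$. If $\beta\le4\alpha$, (3) implies $\mu_s^{rc}<1$ for at least one of $s=(1+\alpha)k$ and $s=(1+\alpha+\beta)k$.*

*Proof.* The first claim follows from (2). For the second, put
$$u=1+U((1+\alpha+\beta)k),\quad l_1=1-L((1+\alpha)k),\quad l_2=1-L((1+\alpha+\beta)k).$$
Condition (3) reads $u<l_2+2\sqrt\beta\,l_1$.

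Let $q(a)=(\sqrt{1+a}-\sqrt a)^2$, a decreasing function. If both RC functions were at least one, (2) would give $l_1\le uq(\alpha)$ and $l_2\le uq(\alpha+\beta)$. Writing $\beta=4z^2$ and using $\alpha\ge z^2$, we would obtain
$$4z\,q(z^2)>1-q(5z^2)=\frac{2\sqrt5\,z}{\sqrt{1+5z^2}+\sqrt5\,z}.$$
This is equivalent to
$$2\sqrt{1+5z^2}+2\sqrt5\,z>\sqrt5\,(1+2z^2)+2\sqrt5\,z\sqrt{1+z^2}.$$
Each term on the left is at most the corresponding term on the right, a contradiction. $\square$

By (2) and the examples in [5, Thm. 2.2], the bound $\sqrt t+\sqrt{t-1}$ cannot be raised uniformly in $k$ when $t\ge4/3$.

We next determine when Gaussian matrices satisfy the hypothesis. Let $H(p)=-p\log p-(1-p)\log(1-p)$. Put $d=1$ for the real ensemble and $d=2$ for the complex ensemble.

**Definition 2.6** (RC Region). *For $r,v\in(0,1)$, let*
$$\psi(r,v):=(1+r)\log(1+r)-r\log r+r\log(1-v)+\frac{1-r}2\log v.$$
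*Given $t>1$ and $0<\nu\le1$, set $v=1/(1+\nu^2(t-1))$. Define $\rho_S^{rc}(\delta;t,\nu):=r_*/t$, where $r_*$ is the smallest positive zero of*
$$r\longmapsto\delta^{-1}H(\delta r)+d\,\psi(r,v). \tag{6}$$

The function (6) tends to $(d/2)\log v<0$ as $r\to0$. At $r=(1-v)/(1+v)$,
$$\psi(r,v)=r\log2+\tfrac{1+r}2\log(1+r)+\tfrac{1-r}2\log(1-r)>0.$$
Thus $r_*$ exists and $r_*<(1-v)/(1+v)$.

**Theorem 2.7.** *Fix $t>1$ and $0<\nu\le1$. Draw $A$ from the real or complex Gaussian ensemble in proportional growth, and let $s/k\to t$. If $\rho<\rho_S^{rc}(\delta;t,\nu)$, then $\mathrm{Prob}(\mu_s^{rc}\ge\nu)$ tends to zero exponentially in $n$. In particular, $\rho_S^{rc}(\delta;t,1)$ bounds a region of strong equivalence.*

We need a joint estimate for the two extreme eigenvalues. The method of integrating out the other eigenvalues is that of Edelman [13] and of Chen and Dongarra [7].

**Lemma 2.8.** *Let $X$ be an $n\times s$ Gaussian matrix with $3\le s<n$. Let $\lambda_1\ge\dots\ge\lambda_s$ be the eigenvalues of $X^*X$. The density of $V=4\lambda_1\lambda_s/(\lambda_1+\lambda_s)^2$ is at most*
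$$\frac{\Gamma(n+s-2)}{2\Gamma(n-1)\Gamma(s-1)}(1-v)^{s-2}v^{(n-s-1)/2}$$
*in the real case, and at most*
$$\frac{4^{3-n-s}\,\Gamma(2n+2s-4)}{\Gamma(n)\Gamma(n-1)\Gamma(s)\Gamma(s-1)}(1-v)^{2s-7/2}v^{n-s}$$
*in the complex case.*

*Proof.* Since $V$ is scale invariant, we may take entries of variance one. In the real case the ordered eigenvalues have density [13]
$$Z_{n,s}^{-1}\prod_i\lambda_i^{(n-s-1)/2}e^{-\lambda_i/2}\prod_{i<j}(\lambda_i-\lambda_j),\qquad Z_{n,s}=\Big(\frac{2^n}\pi\Big)^{s/2}\prod_{i=1}^s\Gamma\Big(\frac{n-i+1}2\Big)\Gamma\Big(\frac i2\Big).$$
Write $\lambda_1=w(1+\Delta)$ and $\lambda_s=w(1-\Delta)$. The Jacobian is $2w$, and $V=1-\Delta^2$. For $1<i<s$,
$$(\lambda_1-\lambda_i)(\lambda_i-\lambda_s)\le(w\Delta)^2.$$
After this replacement, the integral over the middle eigenvalues is at most $Z_{n-2,s-2}$. The duplication formula gives $Z_{n,s}/Z_{n-2,s-2}=4\Gamma(n-1)\Gamma(s-1)$. Hence the density of $(w,\Delta)$ is at most
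$$\frac{w^{n+s-3}e^{-w}\,\Delta^{2s-3}(1-\Delta^2)^{(n-s-1)/2}}{\Gamma(n-1)\Gamma(s-1)}.$$
Integrate in $w$ and substitute $v=1-\Delta^2$.

In the complex case the weight is $\lambda^{n-s}e^{-\lambda}$, the differences are squared, and $Z_{n,s}=\prod_{i=1}^s\Gamma(n-i+1)\Gamma(i)$. The same steps bound the density of $(w,\Delta)$ by
$$\frac{8\,w^{2n+2s-5}e^{-2w}\,\Delta^{4s-6}(1-\Delta^2)^{n-s}}{\Gamma(n)\Gamma(n-1)\Gamma(s)\Gamma(s-1)},$$
which gives the second formula. $\square$

*Proof of Theorem 2.7.* Put $r=t\rho<r_*$. By interlacing, the maximum defining $K(s)$ is attained on a set of exactly $s$ columns. A submatrix of condition number $\kappa$ has $1/V=1+(\kappa-1/\kappa)^2/4$. So $\mu_s^{rc}\ge\nu$ forces some such submatrix to satisfy
$$V\le v_n:=\frac1{1+\nu^2(s-k)/k},\qquad\text{where } v_n\to v.$$

Since $v<(1-r)/(1+r)$, the density bounds of Lem. 2.8 are increasing on $(0,v_n]$ for large $n$. Stirling's formula then gives
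$$\mathrm{Prob}(V\le v_n)\le\exp\big(nd\,\psi(r,v)+o(n)\big).$$
There are $\exp(n\delta^{-1}H(\delta r)+o(n))$ supports, and (6) is negative at $r$. A union bound proves the first claim, and Thm. 2.2 gives the second. $\square$

The entropy of the supports appears only once in (6). Separate bounds on $L(s)$ and $U(s)$ must each pay for it in full.

## 3. PUSHING THE REGION OF STRONG EQUIVALENCE TO ITS LIMIT

We first choose the support size.

**Corollary 3.1.** *For fixed $t>1$ and $0<\nu\le1$,*
$$\frac1{\rho_S^{rc}(\delta;t,\nu)}\sim\frac{2t}{d\log(1+\nu^2(t-1))}\,\log\frac1\delta\qquad(\delta\to0). \tag{7}$$
*For $\nu=1$ the coefficient is least at $t=e$. In the real case,*
$$\rho_S^{rc}(\delta;e,1)/\rho_S^{dt}(\delta)\to1\qquad(\delta\to0).$$
*In the complex case, $1/\rho_S^{rc}(\delta;e,1)\sim e\log(1/\delta)$.*

*Proof.* At $r=a/\log(1/\delta)$, the function (6) converges to $a+(d/2)\log v$, uniformly for $a$ in bounded subsets of $(0,\infty)$. This locates its first zero and gives (7). The function $t/\log t$ has its minimum $e$ at $t=e$. Now apply Thm. 1.4. $\square$

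The complex statement lies outside the polytope analysis, because the complex $\ell^1$ ball is not a polytope.

For the two converses, $A$ is real Gaussian. We say that *$A$ is sampled at constant $C$* if the problem sizes grow proportionally with $\rho=1/(C\log(1/\delta))$. The parameter $\delta$ is fixed before $n\to\infty$. For $t>1$, put
$$C(t):=\frac{2\tau}{\log\tau},\qquad\tau=\min\{t,e\}.$$

**Theorem 3.2.** *Fix $t\ge3/2$, $0<C\le C(t)$ and $\eta>0$. Let $\delta$ be sufficiently small and let $A$ be sampled at constant $C$. With probability tending to one there is a matrix $B$ with the following properties.*

1. *$\mathrm{StrongEquiv}(B,\ell^1)$ fails at sparsity $k$.*
2. *Every Gram matrix of at most $tk$ columns of $B$ is within $\eta$ of the Gram matrix of some ordered set of distinct columns of $A$.*

To interpret this, consider a test that accepts or rejects Gram matrices of size at most $tk$. Call it *sound* if every matrix, of any dimensions, whose Gram submatrices are all accepted has strong equivalence. Say that $A$ passes *with margin $\eta$* if everything within $\eta$ of one of its Gram submatrices is accepted. In the setting of Thm. 3.2, $A$ passes no sound test with margin $\eta$, since $B$ would then pass too.

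If instead $C>C(t)$, choose $\nu<1$ such that the coefficient in (7), with $\tau$ in place of $t$, is below $C$. For small $\delta$, Thm. 2.7 keeps all condition numbers of support size $\lfloor\tau k\rfloor$ a fixed distance below the threshold. The column norms tend to one uniformly, so the least eigenvalues are bounded away from zero. Thus $A$ passes our test with a margin depending only on $t$ and $C$. In this sense $C(t)$ is the exact constant for tests of support size $tk$, for every $t\ge3/2$.

The second converse shows that ARIP constants stop short of $2e$, even when all support sizes up to a fixed multiple of $k$ are used together.

**Theorem 3.3.** *There is an absolute constant $C_0>2e$ with the following property. Fix $t\ge1$, $0<C\le C_0$ and $\eta>0$. Let $\delta$ be sufficiently small and let $A$ be sampled at constant $C$. With probability tending to one there is a matrix $B$ for which $\mathrm{StrongEquiv}(B,\ell^1)$ fails at sparsity $k$, although*
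$$L_B(s)\le L_A(s)+\eta,\qquad U_B(s)\le U_A(s)+\eta\qquad\text{for all }s\le tk.$$

Both proofs rest on a lemma that finds prescribed Gram matrices inside $A$. Let $\varphi(\lambda)=\lambda-1-\log\lambda$. For a positive definite matrix $\Sigma$, let
$$\Phi(\Sigma)=\operatorname{tr}(\Sigma-I)-\log\det\Sigma,$$
the sum of $\varphi$ over its eigenvalues. We write $\Sigma_J$ for a principal submatrix.

**Lemma 3.4.** *Fix $C,t,\eta>0$ and $\Lambda\ge1$. Let $\delta$ be sufficiently small and let $A$ be sampled at constant $C$. Let $\Sigma$ be a symmetric $s\times s$ matrix, $s\le tk$, with spectrum in $[1/\Lambda,\Lambda]$ and $\operatorname{rank}(\Sigma-I)\le2$. Suppose that*
$$\Phi(\Sigma_J)\le\frac{2|J|}{Ck}\qquad\text{for all }J\subset\{1,\dots,s\}. \tag{8}$$
*Then some ordered set $T$ of $s$ distinct columns satisfies $\|A_T^*A_T-\Sigma\|\le\eta$, except with probability exponentially small in $n$, uniformly in $\Sigma$.*

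The proof is a truncated second moment argument in the style of [18], followed by the concentration step of Frieze [16].

*Proof.* Fix a small $\varepsilon>0$, depending only on $\eta$ and $\Lambda$. Let $Q$ be the law of an $n\times s$ matrix $X$ with independent $N(0,\Sigma/n)$ rows. Let $f_J$ be the density of its columns in $J$ with respect to the Gaussian ensemble, and let $f$ be the density of all $s$ columns.

Under $Q$, the variable $\log f_J$ is a sum of at most two terms
$$\tfrac12(\lambda-1)\chi_n^2-\tfrac n2\log\lambda,$$
one for each eigenvalue $\lambda\ne1$ of $\Sigma_J$. Its mean is $\frac n2\Phi(\Sigma_J)$. It exceeds this mean by $\varepsilon n$ with probability at most $4e^{-c_1n}$, where $c_1=c_1(\varepsilon,\Lambda)>0$. Consider the event
$$E=\Big\{\|X^*X-\Sigma\|\le\eta/2,\ \ \log f_J\le\tfrac n2\Phi(\Sigma_J)+\varepsilon n\text{ for all }J\Big\}.$$
Taking $\delta$ small makes $s/n$ as small as we wish. A union bound over the $2^s$ sets $J$, together with the Gaussian singular value bounds [8, Thm. II.13], then gives $Q(E)\ge1/2$ for large $n$. We may also assume $2^s\le e^{\varepsilon n}$.

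Select $s$ disjoint groups of $M=\lfloor N/s\rfloor$ columns of $A$. For small $\delta$ and large $n$ we have $M\ge2/\delta$, so (8) gives $\frac n2\Phi(\Sigma_J)\le|J|\log M$. Let
$$Z=M^{-s}\sum_Tf(A_T)\mathbf 1_E(A_T),$$
where $T$ takes one column from each group. Then $\mathbb EZ=Q(E)\ge1/2$.

If $T$ and $T'$ agree exactly in the positions $J$, then $\mathbb E[f(A_{T'})\mid A_T]=f_J(A_T)$. This is at most $M^{|J|}e^{\varepsilon n}$ when $A_T\in E$. Such pairs form a fraction at most $M^{-|J|}$ of all pairs. Hence $\mathbb EZ^2\le2^se^{\varepsilon n}$, and
$$\mathrm{Prob}(Z>0)\ge\tfrac14e^{-2\varepsilon n}.$$

For any Borel set $\mathcal A$ of matrices, Gaussian concentration [17] gives, in the Frobenius distance,
$$\mathrm{Prob}(A\in\mathcal A)\,\mathrm{Prob}(\operatorname{dist}(A,\mathcal A)\ge u)\le e^{-nu^2/4}.$$
Take $\mathcal A=\{Z>0\}$ and $u=4\sqrt\varepsilon$. Except with probability $4e^{-2\varepsilon n}$, some $T$ then satisfies
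$$\|A_T^*A_T-\Sigma\|\le\eta/2+2u\sqrt{\Lambda+\eta}+u^2.$$
This is at most $\eta$ for small $\varepsilon$. $\square$

The matrices $B$ are obtained by adding a rank-one term to projections of the kind used in [5, 9]. For a nonzero vector $g$ and $c>0$, let
$$G(g)=I-\frac{gg^*}{\|g\|_2^2}+\frac ck\mathbf 1\mathbf 1^*,$$
where $\mathbf 1$ is the all-ones vector. This matrix is positive semidefinite.

We use vectors $g$ whose first $k$ entries are one, whose other entries are nonpositive, and whose sum is nonnegative. Their last $mk$ entries are zero, where $m\ge\max\{t,4/\eta^2\}$ is an integer. Form $h$ by replacing these last entries with $-(\sum_ig_i)/(mk)$, and put $B=G(h)^{1/2}$.

The entries of $h$ sum to zero, so $Bh=0$. With $S=\{1,\dots,k\}$, the distinct vectors $h_S$ and $-h_{S^c}$ have the same measurements and the same $\ell^1$ norm. Thus strong equivalence fails for $B$. Moreover $h-g\perp g$, so
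$$\|B^*B-G(g)\|=\frac{\|h-g\|_2}{\|h\|_2}\le m^{-1/2}\le\eta/2. \tag{9}$$

*Proof of Theorem 3.2.* Take $c=1/\tau$, and let $g$ vanish after its first $k$ entries. Let $\Sigma$ be a principal submatrix of $G(g)$ on $\sigma k\le tk$ indices, of which $jk$ lie among the first $k$. Then $\operatorname{rank}(\Sigma-I)\le2$ and
$$\Phi(\Sigma)=c\sigma-j-\log\big((1-j)(1+c\sigma)+cj^2\big).$$
The determinant is at least $3c/4$ and the largest eigenvalue is at most $1+ct$. So the spectrum lies in a compact subset of $(0,\infty)$ depending only on $t$. We claim that
$$\Phi(\Sigma)\le\sigma\,\frac{\log\tau}\tau. \tag{10}$$

Scaling $(j,\sigma)$ by a factor in $(0,1)$ scales the nonzero eigenvalues of $\Sigma-I$ by that factor. Since $\varphi$ is convex and $\varphi(1)=0$, it suffices to check (10) when $j=1$ or $\sigma=t$.

If $j=1$, the left side of (10) minus the right side equals $(1-\log\tau)(\sigma/\tau-1)$. This is nonpositive, because either $\tau=e$ or $\sigma\le\tau<e$.

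If $\sigma=t$, put $u=1-j$. Using $(t/\tau)(1-\log\tau)=1-\log\tau$, the difference equals
$$u-\log\big(1+(t+\tau-2)u+u^2\big).$$
This is nonpositive, because $t+\tau\ge3$ and $e^u\le1+u+u^2$ on $[0,1]$. This proves (10).

Since $C\le C(t)$, applying (10) to the principal submatrices of $\Sigma$ verifies (8). Up to reordering there are $O(k^2)$ matrices $\Sigma$. Apply Lem. 3.4 to each with tolerance $\eta/2$, take a union bound, and use (9). $\square$

*Proof of Theorem 3.3.* Let $b>0$ be a small absolute constant with $1/(2b)$ an integer. Put
$$c=\frac1{e+b^2},\qquad C_0=\frac2c>2e.$$
Let $g$ have $k$ entries equal to $1$, then $k/(2b)$ entries equal to $-b$, and then zeros. Thus $\|g\|_2^2=k(1+b/2)$. We claim that every eigenvalue $\lambda$ of every principal submatrix of $G(g)$ of size $\sigma k$ is positive and satisfies
$$\varphi(\lambda)\le c\sigma. \tag{11}$$

For $\lambda\ge1$ this follows from $\lambda\le1+c\sigma$. For the remaining eigenvalues, let $l=l(\sigma)\in(0,1)$ solve $\varphi(l)=c\sigma$. We must show that they are at least $l$.

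Suppose the submatrix uses $jk$ entries of $g$ equal to $1$ and $yk$ entries equal to $-b$. Put
$$w=\frac c{1-l+c\sigma}=\frac c{\log(1/l)}.$$
For positive definite $P$, the inequality $P\succeq aa^*$ is equivalent to $a^*P^{-1}a\le1$. Apply this with $P=(1-l)I+(c/k)\mathbf 1\mathbf 1^*$ and invert $P$ by the Sherman–Morrison formula. It then suffices to prove
$$F:=(1-l)(1+b/2)-j-b^2y+w\,(j-by)_+^2\ge0.$$

Let $p=\min\{1,\sigma\}$. Since $\varphi(1/e)=1/e$, we have
$$\gamma:=1-l(1)+c=1+O(b^2).$$
Convexity of $\varphi$ for $\sigma\le1$, and monotonicity of $l$ for $\sigma\ge1$, give
$$1-l+c\sigma\ge\gamma p. \tag{12}$$
In particular $wp\le c/\gamma\le0.4$ for small $b$.

The function $F$ decreases in $y$, so we may take $y=\min\{\sigma-j,1/(2b)\}$. Its derivative in $j\in[0,p]$ is then at most $-1+b^2+0.8(1+b)<0$. So we may take $j=p$. Three ranges of $\sigma$ remain.

*Small $\sigma$.* If $\sigma\le1$, then $y=0$, and (12) gives
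$$F=(1-l)\Big(1+\frac b2-\frac\sigma{1-l+c\sigma}\Big)\ge(1-l)\Big(1+\frac b2-\frac1\gamma\Big)>0.$$

*Large $\sigma$.* If $\sigma\ge1$, then
$$F=(1-l)\frac b2-l-b^2y+w(1-by)^2.$$
Using $by\le1/2$ and $l\le e^{-c\sigma}$, we get
$$F\ge\frac c{4(1+c\sigma)}-2e^{-c\sigma}.$$
Since $1/3\le c\le1/e$, this is positive for $\sigma\ge Y$, where $Y>5/4$ is independent of $b$.

*Intermediate $\sigma$.* Let $D(\sigma)$ be the value of $w-l$ at $b=0$. Because $l\log(1/l)\le1/e$, with equality only at $l=1/e$, we have $D(1)=0$ and $D(\sigma)>0$ for $\sigma>1$. Uniformly on $[1,Y]$,
$$F\ge D(\sigma)+b\Big(\frac{1-l}2-2wy\Big)-O(b^2).$$
On $[1,5/4]$ we have $(1-l)/2\ge0.3$ and $2wy\le0.2$. On $[5/4,Y]$ the function $D$ has a positive minimum. In both cases $F>0$ for small $b$. This proves (11).

Now fix $s\le tk$. Let $\lambda$ be the least or the greatest eigenvalue among all $s\times s$ principal submatrices of $G(g)$, and put
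$$\Sigma=I+(\lambda-1)\mathbf 1\mathbf 1^*/s.$$
By (11), the spectrum of $\Sigma$ lies in a compact subset of $(0,\infty)$ depending only on $t$. By convexity and (11),
$$\Phi(\Sigma_J)=\varphi\Big(1+(\lambda-1)\frac{|J|}s\Big)\le\frac{|J|}s\varphi(\lambda)\le\frac{c|J|}k\le\frac{2|J|}{Ck}.$$
Lemma 3.4 gives $s$ columns of $A$ whose Gram matrix has an eigenvalue within $\eta/2$ of $\lambda$. A union bound over the at most $2tk$ choices, together with (9), completes the proof. $\square$

We finish with the constant of proportionality for real Gaussian matrices at $n/N=1/2$. Blanchard and Thompson [3] obtain $n>198k$ from (3). Inserting the bounds of [2] into the rescaled form of (4) with $t=3$, namely $(1+U(3k))/(1-L(3k))<(\sqrt3+\sqrt2)^2$, gives numerically about $75k$.

For our condition take $t=3$, $\nu=1$ and $r=3/46$. The function (6) is increasing on $(0,r]$, and its value at $r$ is
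$$2H(r/2)+(1+r)\log(1+r)-r\log r+r\log\tfrac2{\sqrt3}-\tfrac12\log3.$$
This is approximately $0.2874+0.0673+0.1780+0.0094-0.5493<0$. Hence $n\ge46k$ suffices in proportional growth.

The polytope analysis requires only about $11.2k$ measurements here [12], so a gap remains at this undersampling ratio. Corollary 3.1 shows that, with $t=e$, the ratio of the two requirements tends to one as $\delta\to0$.
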